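\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\rd}{\mathrm d}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\mm}{\mathfrak m_\alpha}
\newcommand{\OX}{\overline X}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\hK}{\widehat K}
\newcommand{\hl}{h^{\rm lin}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Stability threshold for the rescaled CBO]{Sharp stability threshold for the mean-field limit of the rescaled Consensus-Based Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

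\begin{abstract}
The rescaled Consensus-Based Optimization (CBO) dynamics multiplies the consensus point by $\kappa\in(0,1)$ and adds a noise of size $\delta$, so that the invariant measure becomes unique. We show that uniqueness does not make the mean-field limit uniform in time, even for a quadratic objective. For fixed $\kappa$ and large inverse temperature $\alpha$, the unique invariant measure changes stability at $\delta\sim c/(\alpha\log\alpha)$, and we compute $c$. Above this threshold, particles started at equilibrium obey the $1/N$ mean-field estimate on every polynomial time horizon. Below it, they separate from their mean-field limit in time $O(\log N)$. At the threshold, in dimension one, the mean-field equation has time-periodic solutions.
\end{abstract}

\maketitle

\section{Introduction}

Consensus-Based Optimization (CBO) \cite{PTTM,CCTT} is a derivative-free method in which a swarm of particles is drawn towards a weighted average of its own positions. Its convergence is usually proved for infinitely many particles and large times. To use such a result for a finite swarm, one must know for how long the swarm follows its mean-field limit.

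Suppose that we seek the global minimizer $x^*$ of a function $f:\RR^d\to\RR$. Given $\alpha>0$, the \textit{consensus point} of a probability measure $\rho$ is
\[
\mm(\rho):=\frac{\int x\,w(x)\,\rho(\rd x)}{\int w(x)\,\rho(\rd x)},\qquad w:=e^{-\alpha f}.
\]
The \textit{rescaled} CBO of \cite{HHKK,HK,HK2} is the system of $N$ particles
\begin{equation}\label{particle}
\rd X^i_t=-\lambda\big(X^i_t-\kappa\,\mm(\rho^N_t)\big)\rd t+\sigma\Big(\delta I+D\big(X^i_t-\kappa\,\mm(\rho^N_t)\big)\Big)\rd B^i_t .
\end{equation}
Here $\rho^N_t$ is the empirical measure, the $B^i$ are independent Brownian motions, $D(x):=\operatorname{diag}(|x_1|,\dots,|x_d|)$, and the $X^i_0$ are i.i.d.\ with law $\rho_0$. Its mean-field limit is
\begin{equation}\label{MF}
\rd \OX_t=-\lambda\big(\OX_t-\kappa\,\mm(\rho_t)\big)\rd t+\sigma\Big(\delta I+D\big(\OX_t-\kappa\,\mm(\rho_t)\big)\Big)\rd B_t,
\end{equation}
where $\rho_t:=\operatorname{Law}(\OX_t)$. We write $\OX^i$ for the solution of \eqref{MF} with data $(X^i_0,B^i)$.

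Huang and Kouhkouh \cite[Theorem 2.8]{HK} proved that
\begin{equation}\label{UiT}
\sup_{t\ge0}\EE\big[|X^1_t-\OX^1_t|^2\big]\le \frac CN
\end{equation}
when $\lambda$ is large and $\kappa$ lies below a bound that depends on $\alpha$. They attribute the difficulty of such estimates for the standard model ($\kappa=1$, $\delta=0$) to its many invariant measures, and their theorem allows any fixed $\delta\ge0$. This suggests a question. \textit{Once $\kappa$ and $\delta$ have made the invariant measure unique, does \eqref{UiT} follow, or does the size of $\delta$ matter?}

\subsection{Related results}
Uniform-in-time mean-field limits are known for the standard model with small $\sigma$ \cite{GHKV}, for a model with a cut-off \cite{BEZ}, and for regularized weights \cite{CLS}. Long-time results for variants with non-vanishing noise can be found in \cite{BDP,FHKM}. Two lines of work are closer to ours.

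\noindent\textbullet\; For \eqref{MF}, uniqueness of the invariant measure is proved in \cite{HK2}, with the choice $\delta=1/\alpha$. Huang, Kouhkouh and Sun \cite{HKS} prove exponential convergence towards it, and then let $\alpha\to\infty$ with $\delta>0$ fixed. Like \cite{HK}, these works take $\kappa$ small compared with a local Lipschitz constant of $\mm$. Uniqueness and stability then come from one contraction estimate. To our knowledge, no instability of \eqref{MF} has been reported.

\noindent\textbullet\; For McKean--Vlasov equations with constant diffusion, Cormier \cite{C} reduces local stability to a Volterra equation and the zeros of an analytic function. We adopt this reduction. Spectral instability is studied in \cite{Z}, and particle systems near stable equilibria in \cite{DT,CC}. Han-Kwan and Nguyen \cite{HN} show that an unstable Vlasov equilibrium destroys the mean-field limit at times of order $\log N$. Our passage from linear to nonlinear growth is the bootstrap of Guo and Strauss \cite{GS}. Periodic laws for nonlinear diffusions go back to Scheutzow \cite{S}; see \cite{CTV} for a Hopf bifurcation in a mean-field model.

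These works leave the zeros to be located in each model, and doing so for \eqref{MF} is our main task. The law enters the diffusion coefficient of \eqref{MF} through a non-differentiable function, so we also prove the nonlinear consequences directly.

\subsection{A key observation}
The rescaling separates the swarm from the place where it is measured. At equilibrium the particles form a core of width $\delta$ near $\kappa x^*$, with a power-law tail of index
\[
\beta:=1+2\lambda/\sigma^2 .
\]
The weight $w$ sees only the tail near $x^*$. A motion of the core is felt there after a time of order $\ell:=\log(1/\delta)$. Thus \eqref{MF} contains a feedback loop with a long delay.

Its gain can be guessed by a formal computation. Take $d=1$ and $\sigma^2=2$, and let the center oscillate with small amplitude $\epsilon$ and low frequency $\omega$. This changes the tail next to the core by a relative amount $\epsilon\omega/\delta$. The change travels outwards at speed $\beta$ on a logarithmic scale, and it is damped by $e^{-\ell\omega^2/\beta^3}$ before it reaches $x^*$. By Laplace's method, the consensus point moves by the change of $(\log\rho_t)'(x^*)$ divided by $\alpha f''(x^*)$. After one loop the amplitude has been multiplied by
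\[
\frac{\omega}{\delta}\cdot e^{-\ell\omega^2/\beta^3}\cdot\frac{\omega}{\beta(1-\kappa)|x^*|}\cdot\frac{\kappa}{\alpha f''(x^*)} .
\]
The maximum is attained at $\omega^2=\beta^3/\ell$ and equals
\begin{equation}\label{Gamma}
\Gamma:=\frac{\beta^2}{e\,\Theta}\cdot\frac{\kappa}{1-\kappa}\cdot\frac{1}{\alpha\,\delta\log(1/\delta)},
\end{equation}
with $\Theta=|x^*|f''(x^*)$. In any dimension we define $\Gamma$ by \eqref{Gamma}, where $\Theta$ is the smallest eigenvalue of $D(x^*)\nabla^2f(x^*)$.

\subsection{Main contribution}
We prove that $\Gamma=1$ is the exact threshold as $\alpha\to\infty$, in every dimension and without convexity of $f$. For fixed $\kappa$ it corresponds to
\[
\delta\sim\frac{(1+2\lambda/\sigma^2)^2\,\kappa}{e\,(1-\kappa)\,\Theta}\cdot\frac1{\alpha\log\alpha}.
\]
The invariant measure is unique on both sides (Lemma \ref{lem:inv}), and its linear stability changes at the threshold (Theorem \ref{thm:spec}). Our main result, Theorem \ref{thm:main}, transfers this to the particles. When $\Gamma<1$ and they start at equilibrium, their truncated mean-square error is $O(1/N)$ up to time $N^q$, for every $q$. When $\Gamma>1$, it reaches a size independent of $N$ by time $C\log N$. In that case \eqref{UiT} also fails for \textit{every} solution of \eqref{MF} with bounded second moment. Theorem \ref{thm:per} then constructs periodic solutions. All these results apply to $f(x)=(x-1)^2$.

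\section{Stability threshold for the invariant measure}

\begin{assum}\label{ass}
The objective function satisfies the following.
\begin{enumerate}
\item It is smooth, its derivatives grow at most polynomially, and there are $c_1,c_2,l>0$ with $c_1|x|^l-c_2\le f(x)-\min f\le c_2(1+|x|^l)$.
\item It has a unique global minimizer $x^*$, the matrix $H:=\nabla^2f(x^*)$ is positive definite, and no coordinate of $x^*$ is zero.
\end{enumerate}
\end{assum}

We fix such an $f$, numbers $\lambda,\sigma>0$ with $2\lambda>\sigma^2$, and $\bar\kappa\in(0,1)$. The parameters $(\alpha,\delta,\kappa)$ are called \textit{admissible} if
\[
\alpha\ge1,\qquad 0<\kappa\le\bar\kappa,\qquad e^{-\varepsilon_0\alpha}\le\delta\le 1/2,
\]
where $\varepsilon_0>0$ is given by Lemma \ref{lem:inv}. By \cite[Lemmas 2.2 and 2.3]{HK}, which rest on \cite{GHV}, equations \eqref{particle} and \eqref{MF} have unique strong solutions for $\rho_0\in\mathscr P_2(\RR^d)$, and
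\begin{equation}\label{growth}
|\mm(\rho)|\le C_{f,\alpha}\big(1+\rho(|\cdot|)\big).
\end{equation}
We write $W_2$ for the quadratic Wasserstein distance, and $W\le W_2$ for the Wasserstein distance with cost $1\wedge|x-y|$. For matrices, $\|\cdot\|$ is the operator norm associated with the product $\bar x^\top Hy$ on $\mathbb C^d$.

A linear change of time preserves $\beta$ and $\Gamma$. Outside the statements of Theorems \ref{thm:main} and \ref{thm:per}, we therefore take
\[
\sigma^2=2,\qquad \lambda=\beta-1>1 .
\]
Given an adapted \textit{input} $h$, consider
\begin{equation}\label{input}
\rd Y_t=-\lambda(Y_t-h_t)\,\rd t+\sqrt2\,\big(\delta I+D(Y_t-h_t)\big)\rd B_t .
\end{equation}
Let $\Delta$ be the difference of two solutions with the same noise and inputs $h,h'$. With $b:=\lambda-1>0$, It\^o's formula and Young's inequality give
\begin{equation}\label{couple}
\rd|\Delta_t|^2\le\big(-b|\Delta_t|^2+C|h_t-h'_t|^2\big)\rd t+\rd M_t,
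\end{equation}
where $M$ is a local martingale with $\rd\langle M\rangle_t\le C|\Delta_t|^2(|\Delta_t|+|h_t-h_t'|)^2\rd t$.

Let $L^h$ be the generator of \eqref{input} for a constant input $h$. For $h=0$ the coordinates evolve independently, and the generator is
\[
L=\sum_kL_k,\qquad L_k=A(y_k)\partial_k^2-\lambda y_k\partial_k,\qquad A(y):=(\delta+|y|)^2 .
\]
Its semigroup $P_t$ has a unique invariant probability measure $\nu=\nu_1^{\otimes d}$, which is reversible. Solving $(A\nu_1)'=-\lambda y\nu_1$, we find, with $p=p(y):=\delta/(\delta+|y|)$,
\begin{equation}\label{nu}
\nu_1(y)\propto p^{\beta+1}e^{-\lambda p},\qquad S(y):=-\frac{\nu_1'(y)}{\nu_1(y)}=\frac{\sgn y}{\delta}\big((\beta+1)p-\lambda p^2\big).
\end{equation}
In particular $\nu$ has moments of every order below $\beta>2$. We put $\mathbf S(y):=(S(y_k))_{k\le d}$.

\begin{lemma}\label{lem:inv}
There are $\varepsilon_0,C>0$ such that, for all admissible parameters with $\alpha$ large, \eqref{MF} has exactly one invariant measure. It is $\rho_*=\nu(\cdot-c_*)$, where $c_*=\kappa m_*$, $m_*=\mm(\rho_*)$ and $|m_*-x^*|\le C\alpha^{-1/2}$.
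\end{lemma}

\begin{proof}
The invariant measures are the $\nu(\cdot-c)$ for which $c$ is a fixed point of $T(c):=\kappa\,\mm(\nu(\cdot-c))$. Let $\eta_c$ be the probability measure proportional to $w(x)\nu(x-c)$. Set $r:=\frac18(1-\bar\kappa)\min_k|x_k^*|$, and let $\mc B_r$ be the closed ball of radius $r$ around $x^*$.

For some $b_0>0$ we have $f-\min f\ge3b_0$ outside $\mc B_r$, while $f-\min f\le b_0$ on a smaller ball. Moreover $\nu_1(y)/\nu_1(y')\le e^\lambda(1+|y-y'|/\delta)^{\beta+1}$. Hence, with $\varepsilon_0:=b_0/(d(\beta+1)+1)$,
\begin{equation}\label{tail}
\sup_{c\in\RR^d}\int_{\RR^d\setminus\mc B_r}(1+|x|^3)\,\eta_c(\rd x)\le C\delta^{-d(\beta+1)}e^{-2b_0\alpha}\le C\delta e^{-b_0\alpha}.
\end{equation}
So $T$ maps all of $\RR^d$ into $\kappa\mc B_{2r}$ when $\alpha$ is large. By the choice of $r$,
\begin{equation}\label{far}
\sgn(x^*_k)\,(x_k-c_k)\ge4r\qquad\text{for }x\in\mc B_{2r},\ c\in\kappa\mc B_{2r}.
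\end{equation}
For such $c$, the bound $|S(y)|\le C/(\delta+|y|)$ shows that $\log\nu(\cdot-c)$ is Lipschitz on $\mc B_r$, uniformly in the parameters. Laplace's method and \eqref{tail} then give, uniformly as $\alpha\to\infty$,
\begin{equation}\label{laplace}
\alpha\operatorname{Cov}(\eta_c)\to H^{-1},\qquad\int|x-x^*|^3\eta_c(\rd x)\le C\alpha^{-3/2}.
\end{equation}
The same bounds yield, on $\kappa\mc B_{2r}$,
\begin{equation}\label{DT}
\nabla T(c)=\kappa\int\big(x-\kappa^{-1}T(c)\big)\otimes\mathbf S(x-c)\,\eta_c(\rd x)=O(\alpha^{-1/2}).
\end{equation}
Thus $T$ is a contraction of this ball, and the lemma follows.
\end{proof}

We now linearize in the variable $y=x-c_*$. Define the Schwartz functions
\[
\phi(y):=\frac{w(c_*+y)}{\rho_*(w)},\qquad\psi(y):=\kappa\,(c_*+y-m_*)\,\phi(y),
\]
which satisfy $\nu(\phi)=1$ and $\nu(\psi)=0$. If the law of $y$ is $\mu$, the displacement of the center is
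\[
\mathsf h(\mu):=\kappa\,\mm(\mu(\cdot-c_*))-c_*=\mu(\psi)/\mu(\phi).
\]
Consequently
\begin{equation}\label{ratio}
|\mathsf h(\mu)-\mu(\psi)|=|\mathsf h(\mu)|\,|1-\mu(\phi)|\le C|\mathsf h(\mu)|\,W(\mu,\nu).
\end{equation}
Here and in the next two lemmas, constants may depend on $(\alpha,\delta,\kappa)$. Put
\[
u_t:=P_t\psi,\qquad [u]:=\sum_k\Big(\|\partial_ku\|_{W^{1,\infty}}+\|(\delta+|y_k|)\partial_k^2u\|_{W^{1,\infty}}\Big).
\]

\begin{lemma}\label{lem:reg}
For $0\le t\le t'$ we have
\begin{gather*}
[u_t]\le Ce^{-\lambda t},\qquad(1+|y_k|)|\partial_ku_t|\le C,\\
|u_{t'}-u_t|+e^{\lambda t}|\nabla u_{t'}-\nabla u_t|\le C(t'-t).
\end{gather*}
For fixed $\delta$, the constant $C$ can be taken to be a Schwartz seminorm of $\psi$.
\end{lemma}

\begin{proof}
Interior Schauder estimates show that $u$ is $C^{1,2}$ for $t>0$. Two one-dimensional solutions of \eqref{input} with $h=0$ and the same noise stay ordered, so their mean distance decays exactly like $e^{-\lambda t}$. Thus $P_t$ contracts the Lipschitz constant in each variable by $e^{-\lambda t}$. By independence of the coordinates, we also have $|\partial_j\partial_ku_t|\le e^{-2\lambda t}\|\partial_j\partial_k\psi\|_\infty$ for $j\ne k$.

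The semigroups of the different coordinates commute, so $v:=L_ku_t=P_tL_k\psi$. This function is bounded by $C$, is $Ce^{-\lambda t}$-Lipschitz, and has zero $\nu_1$-mean in $y_k$. Hence $|v|\le Ce^{-\lambda t}(1+|y_k|)$. Now consider the identity
\[
(\delta+|y_k|)\,\partial_k^2u_t=\frac{v+\lambda y_k\partial_ku_t}{\delta+|y_k|}.
\]
The right side is bounded by $Ce^{-\lambda t}$, so $\nabla u_t$ is $Ce^{-\lambda t}$-Lipschitz. The right side is then $Ce^{-\lambda t}$-Lipschitz as well, which proves the first estimate. For the second, integrate $\partial_k(A\nu_1\partial_ku_t)=\nu_1v$ from $\pm\infty$, and use $\int_{|y|}^\infty\nu_1\le C(1+|y|)\nu_1(y)$. The third follows from $\partial_tu_t=P_tL\psi$.
\end{proof}

The formal derivative of $L^h$ with respect to $h_k$ at zero is $\dot L_k:=\lambda\partial_k-A'(y_k)\partial_k^2$. Although $A'$ is discontinuous, the remainder is superlinear.

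\begin{lemma}\label{lem:lin}
For every $u\in C^2$, every $h\in\RR^d$ and every probability measure $\mu$,
\[
\Big|\mu\big((L^h-L)u\big)-\sum_kh_k\,\nu(\dot L_ku)\Big|\le C\,[u]\,|h|\,\big(|h|+W(\mu,\nu)^{1/2}\big).
\]
\end{lemma}

\begin{proof}
We have $|A(y_k-h_k)-A(y_k)+h_kA'(y_k)|\le|h|^2+4\delta|h|\mathbf 1_{\{|y_k|\le|h|\}}$. Let $(Y,Y')$ be an optimal coupling of $(\mu,\nu)$, and let $\epsilon:=W(\mu,\nu)^{1/2}$. Since $\nu_1$ is bounded, the event
\[
\{|Y-Y'|>\epsilon\}\cup\{\min\nolimits_k|Y_k'|\le\epsilon+|h|\}
\]
has probability at most $C(\epsilon+|h|)$. Outside it, all $|Y_k|$ exceed $|h|$, and $Y,Y'$ lie in the same orthant. The claim follows because $\dot L_ku$ is bounded by $C[u]$ and is $C[u]$-Lipschitz on each orthant.
\end{proof}

The linear response of the center is described by the matrices
\[
K(t):=\big(\nu(\dot L_ku_{t,j})\big)_{j,k},\qquad G(t):=\nu(u_t\otimes\mathbf S),\qquad\hK(s):=\int_0^\infty e^{-st}K(t)\,\rd t .
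\]
By Lemma \ref{lem:reg}, $K(t)=O(e^{-\lambda t})$, so $\hK$ is holomorphic for $\re s>-\lambda$. Using $A\nu_1'=-(\lambda y+A')\nu_1$ and one integration by parts, we get $\nu(\dot L_ku_t)=-\nu(S(y_k)L_ku_t)$. Also $\nu(S(y_k)L_ju_t)=0$ for $j\ne k$. Together with \eqref{DT}, this shows that
\begin{equation}\label{KG}
K=-G',\qquad G(0)=\nabla T(c_*)=O(\alpha^{-1/2}).
\end{equation}
By reversibility it follows that, for $\re s>0$,
\begin{equation}\label{Khat}
\begin{gathered}
\hK(s)_{jk}=\kappa\int(x-m_*)_j\,U_s(x_k-c_{*,k})\,\eta_{c_*}(\rd x),\\
U_s:=S-s\int_0^\infty e^{-st}P_tS\,\rd t .
\end{gathered}
\end{equation}

For the rest of this section, constants are again uniform over admissible parameters. For $\re s\ge0$, let $\gamma=\gamma(s)$ be the root of
\[
\gamma(\gamma+\beta)=s,\qquad\re\gamma\ge0 .
\]
The next lemma isolates the wave that travels along the tail. Its remainder is uniform over all frequencies.

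\begin{lemma}\label{lem:U}
There is a bounded continuous function $E$ on the strip $0\le\re s\le1$, depending only on $\beta$, such that $E(s)\sim-\beta\gamma$ as $s\to0$ and
\[
\Big|U_s(y)-\frac{\sgn y}{\delta}\,E(s)\,p(y)^\gamma\Big|\le\frac{C}{\delta+|y|}\qquad(y\ne0,\ 0<\re s\le1).
\]
\end{lemma}

\begin{proof}
On $y>0$, the one-dimensional generator reads $p^2\partial_p^2+((\beta+1)p-\lambda p^2)\partial_p$ in the variable $p$. It sends $p^z$ to $z(z+\beta)p^z-\lambda zp^{z+1}$. Hence $(s-L)(p^\gamma F_s(p))=0$, where $F_s(p)=\sum_{n\ge0}f_np^n$ is the Kummer series
\[
f_0=1,\qquad f_n=\frac{\lambda(\gamma+n-1)}{n(2\gamma+\beta+n)}\,f_{n-1}.
\]
Since $|f_n|\le\lambda^n/n!$, we have $F_s(p)=1+O(p)$ uniformly in $s$.

We claim that $F_s(1)\ne0$. Otherwise $\Phi=p^\gamma F_s(p)$ would be a bounded solution of $L\Phi=s\Phi$ on $y>0$ that vanishes at $y=0$. The diffusion hits $0$ almost surely, so optional stopping of $e^{-st}\Phi(Y_t)$ would give $\Phi\equiv0$, which is false. Since $F_s(1)\to e^{\lambda/2}$ as $|s|\to\infty$, it follows that $|F_s(1)|$ is bounded below on the strip.

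Next, $V_s(p)=\sum_{n\ge1}v_np^n$ solves $(s-L)V_s=(\beta+1)p-\lambda p^2$ if
\[
v_1=\frac{\beta+1}{s-\beta-1},\qquad v_2=\frac{\lambda(1+v_1)}{2(2+\beta)-s},\qquad v_n=\frac{\lambda(n-1)\,v_{n-1}}{n(n+\beta)-s}\quad(n\ge3).
\]
On the strip, $|n(n+\beta)-s|\ge c(n^2+|s|)$. Therefore $(1+|s|)|v_n|\le C^n/n!$, and $sV_s(p)=O(p)$ uniformly. Note also that $V_0(p)=-p$.

The odd function
\[
\frac{\sgn y}{\delta}\Big(V_s(p)-\frac{V_s(1)}{F_s(1)}\,p^\gamma F_s(p)\Big)
\]
vanishes at $0$. It is bounded, $C^1$ and piecewise $C^2$, and $s-L$ maps it to $S$ away from $0$. By It\^o's formula it equals $\int_0^\infty e^{-st}P_tS\,\rd t$. As $|p^\gamma|\le1$, the lemma holds with $E(s):=sV_s(1)/F_s(1)$.
\end{proof}

Let $\mathsf M:=\Theta\,(D(x^*)H)^{-1}$. Since $H\mathsf M$ is symmetric and positive definite, $\mathsf M$ is self-adjoint and positive for the product $\bar x^\top Hy$. Its largest eigenvalue is $1$, so $\|\mathsf M\|=1$.

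\begin{lemma}\label{lem:K}
For admissible parameters with $\alpha$ large, and $0\le\re s\le1$,
\begin{equation}\label{Kbound}
\|\hK(s)\|\le C\,\Gamma\,\ell|\gamma|^2e^{-c\,\ell\re\gamma}+C\alpha^{-1/2}.
\end{equation}
Moreover, as $\alpha\to\infty$, $\delta\to0$ and $s\to0$ in the strip,
\begin{equation}\label{Kasym}
\hK(s)=\Gamma\,\frac{\ell\gamma^2}{\beta}\,e^{1-\ell\gamma}\,\big(\mathsf M+o(1)\big)+O(\alpha^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
Write $y=x_k-c_{*,k}$ and $g(x_k):=\sgn(y)\,p(y)^\gamma$, so that $|g|\le1$. We insert Lemma \ref{lem:U} in \eqref{Khat}. Since $x-m_*$ is centered under $\eta_{c_*}$, estimates \eqref{tail}--\eqref{laplace} give
\[
\hK(s)_{jk}=\frac{\kappa E(s)}{\delta}\int_{\mc B_r}(x-m_*)_j\big(g(x_k)-g(m_{*,k})\big)\eta_{c_*}(\rd x)+O(\alpha^{-1/2}).
\]
This extends to $\re s=0$ by continuity. On $\mc B_{2r}$ we have $|y|\ge4r$ and
\[
g'(x_k)=-\frac{\gamma\,p^\gamma}{\delta+|y|}=-\gamma\,e^{-\ell\gamma}(\delta+|y|)^{-1-\gamma}.
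\]
There $\log(1/p)\ge\log(1+4r/\delta)\ge c\,\ell$. Now \eqref{Kbound} follows from \eqref{laplace}, the bound $|E|\le C|\gamma|$, and the identity
\[
\frac{\kappa\beta}{(1-\kappa)\alpha\delta}=\frac{e\,\Theta\,\ell\,\Gamma}{\beta}.
\]
When $\alpha\to\infty$ and $\delta,s\to0$, we have on $\mc B_{2r}$
\[
(\delta+|y|)^{-1-\gamma}=\frac1{(1-\kappa)|x_k^*|}+o(1)+O(|x-x^*|).
\]
By \eqref{laplace}, the integral over $\mc B_r$ is then
\[
-\frac{\gamma e^{-\ell\gamma}}{\alpha(1-\kappa)}\Big(\frac{(H^{-1})_{jk}}{|x^*_k|}+o(1)\Big).
\]
Since $E(s)\sim-\beta\gamma$, this proves \eqref{Kasym}.
\end{proof}

\begin{theorem}\label{thm:spec}
For every $\varepsilon\in(0,1)$ there is $\alpha_0$ such that the following holds for all admissible parameters with $\alpha\ge\alpha_0$.
\begin{enumerate}
\item If $\Gamma\le1-\varepsilon$, then $\det(I-\hK(s))$ has no zero with $\re s\ge0$.
\item If $\Gamma\ge1+\varepsilon$, then it has a zero with $\re s>0$.
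\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to argue along a sequence of parameters with $\alpha\to\infty$, and we may pass to subsequences.

(1) For $s=i\omega$, put $z=z(\omega):=\ell\re\gamma(i\omega)$. The equation for $\gamma$ gives
\begin{equation}\label{axis}
(\im\gamma)^2=\re\gamma\,(\beta+\re\gamma),\qquad\omega=(\beta+2\re\gamma)\im\gamma .
\end{equation}
Thus $\ell|\gamma|^2=\beta z+2z^2/\ell$, and \eqref{Kbound} becomes
\[
\|\hK(i\omega)\|\le C\,\Gamma(z+z^2)e^{-cz}+o(1).
\]
If $\delta$ stays away from $0$, then $\Gamma\to0$ and $\hK\to0$ uniformly on $i\RR$. Suppose instead that $\delta\to0$. We use the last bound for large $z$, and \eqref{Kasym} for bounded $z$, where $s\to0$. Whenever $\Gamma$ is bounded, this gives
\begin{equation}\label{gain}
\sup_{\omega\in\RR}\Big|\,\|\hK(i\omega)\|-\Gamma\,z(\omega)\,e^{1-z(\omega)}\Big|\to0 .
\end{equation}
Since $ze^{1-z}\le1$, in both cases $\sup_\omega\|\hK(i\omega)\|<1$ eventually. The function $\hK$ vanishes at infinity in $\re s\ge0$, so the maximum principle extends this bound to that half-plane.

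(2) Here necessarily $\ell\to\infty$. Let $\zeta$ range over the disc $|\zeta|\le\frac12\log(1+\varepsilon)$, and let $\gamma_0$ be an odd multiple of $\pi/\ell$ closest to $\sqrt{\beta/\ell}$. Set $s=\gamma(\gamma+\beta)$, where
\[
\gamma:=\begin{cases}i\gamma_0+(1+\log\Gamma+\zeta)/\ell&\text{if }\Gamma\le\ell^2,\\[2pt] \big(\beta/(e\,\Gamma\ell)\big)^{1/2}e^{-\zeta/2}&\text{if }\Gamma>\ell^2.\end{cases}
\]
In the first case, $\ell\gamma^2/\beta\to-1$ and $\Gamma e^{1-\ell\gamma}=-e^{-\zeta}$, while
\[
\ell\re s\ge\beta(\log\Gamma+\re\zeta)+o(1)>0 .
\]
In the second case, $\ell\gamma\to0$ and $e\,\Gamma\ell\gamma^2/\beta=e^{-\zeta}$, and again $\re s>0$. In both cases $s\to0$, so \eqref{Kasym} shows that $\hK(s)\to e^{-\zeta}\mathsf M$ uniformly on the disc. The function $\det(I-e^{-\zeta}\mathsf M)$ has an isolated zero at $\zeta=0$, and Hurwitz's theorem concludes the proof.
\end{proof}

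\section{Threshold for the mean-field limit estimate}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $f$ satisfy Assumption \ref{ass}, let $2\lambda>\sigma^2$, and let $\varepsilon\in(0,1)$. There is $\alpha_0$ such that, for all admissible parameters with $\alpha\ge\alpha_0$, equation \eqref{MF} has a unique invariant measure $\rho_*$ and the following holds.
\begin{enumerate}
\item Suppose that $\Gamma\le1-\varepsilon$.
\begin{enumerate}
\item There are $C,\vartheta>0$ such that $W_2(\rho_t,\rho_*)\le Ce^{-\vartheta t}W_2(\rho_0,\rho_*)$ whenever $W_2(\rho_0,\rho_*)$ is small enough.
\item If $\rho_0=\rho_*$, then for every $q>0$ there is $C_q$ such that
\[
\sup_{t\le N^q}\EE\big[1\wedge|X^1_t-\OX^1_t|^2\big]\le\frac{C_q}{N}.
\]
\end{enumerate}
\item Suppose that $\Gamma\ge1+\varepsilon$.
\begin{enumerate}
\item If $\rho_0=\rho_*$, there are times $t_N\le C\log N$ such that
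\[
\liminf_{N\to\infty}\EE\big[1\wedge|X^1_{t_N}-\OX^1_{t_N}|^2\big]>0 .
\]
\item For every $\rho_0$ such that $\sup_{t\ge0}\EE[|\OX_t|^2]<\infty$,
\[
\lim_{N\to\infty}N\,\sup_{t\ge0}\EE\big[|X^1_t-\OX^1_t|^2\big]=\infty .
\]
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{remark}
The constants in (1) and (2) depend on $(\alpha,\delta,\kappa)$, but not on $N$ or $t$. Part (1) is local: we do not prove that $\rho_*$ attracts every solution, nor that \eqref{UiT} holds on an infinite horizon, throughout the range $\Gamma<1$. Part (2) concerns the mean-field approximation, and does not assert that the consensus point moves far from $x^*$.
\end{remark}

The proof uses two standard facts. The first concerns the resolvent $\mc R$ of $K$, defined by $\mc R=K+K*\mc R=K+\mc R*K$. The solution of $h=K*h+g$ is $g+\mc R*g$. Let $\theta>-\lambda$ be such that no zero of $\det(I-\hK)$ has real part $\theta$. Then finitely many zeros $s_j$ have larger real part, and
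\begin{equation}\label{PW}
\mc R(t)=\sum_j\operatorname*{Res}_{s=s_j}e^{st}(I-\hK(s))^{-1}+\mc R_1(t),\qquad e^{-\theta t}\mc R_1\in L^1(\RR_+);
\end{equation}
see \cite[Ch.~2, Theorem 4.1, and Ch.~7, Theorem 2.1]{GLS}. The second is a consequence of \cite[Theorem 1]{FG}. The empirical measure of $N$ independent samples from a law $\mu$ lies at expected $W$-distance at most $CN^{-a'}$ from $\mu$, where $a'=a'(d)>0$ and $C$ depends only on $d$ and a bound on the second moment.

We also need a Volterra equation for the particles. Let $\rho_0=\rho_*$ and define
\[
\tau:=\inf\{t\ge0:|\kappa\,\mm(\rho^N_t)-c_*|\ge1\},\qquad h_t:=\big(\kappa\,\mm(\rho^N_t)-c_*\big)\mathbf 1_{\{t<\tau\}} .
\]
Let $Y^i$ solve \eqref{input} with input $h$, noise $B^i$ and initial value $X_0^i-c_*$. Then $Y^i=X^i-c_*$ up to time $\tau$, while $\overline Y^i:=\OX^i-c_*$ solves \eqref{input} with input $0$. Denote the two empirical measures by $\mu_t$ and $\bar\mu_t$, and set
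\[
\varrho_t:=|h_t|\big(|h_t|+W(\mu_t,\nu)^{1/2}\big).
\]

\begin{lemma}\label{lem:volt}
There is $a\in(0,1/4]$ with the following property. For every $n\ge4$ there are continuous processes $\xi$ and $Z$, with $\xi_0=\mu_0(\psi)$ and $Z_t\ge W(\bar\mu_t,\nu)$, such that for $t<\tau$
\begin{gather}
h_t=(K*h)_t+\xi_t+R_t,\qquad|R_t|\le C\varrho_t+C\int_0^te^{-\lambda(t-s)}\varrho_s\,\rd s,\label{volt}\\
W(\mu_t,\nu)\le C_n\sup_{s\le t}|h_s|+Z_t.\label{Wbound}
\end{gather}
Moreover, for all $t\ge0$,
\begin{equation}\label{noise}
\Big\|\sup_{[t,t+1]}\big(N^{1/2}|\xi|+N^aZ\big)\Big\|_{L^n}\le C_n,\qquad\EE[\xi_t\otimes\mu_0(\mathbf S)]=\frac{G(t)}N .
\end{equation}
\end{lemma}

\begin{proof}
Apply It\^o's formula to $s\mapsto\mu_s(u_{t-s})$. Lemmas \ref{lem:reg} and \ref{lem:lin}, together with \eqref{ratio}, give \eqref{volt} with
\[
\xi_t:=\mu_0(u_t)+\frac{\sqrt2}{N}\sum_{i,k}\int_0^t\partial_ku_{t-s}(Y^i_s)\big(\delta+|Y^i_{s,k}-h_{s,k}|\big)\rd B^i_{s,k}.
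\]
The stochastic integrals are orthogonal to the initial data, which proves the identity in \eqref{noise}.

By \eqref{couple} and $|h|\le1$, the second moments of $Y^i_s$ and $\Delta^i_s:=Y^i_s-\overline Y^i_s$ are bounded uniformly in $s$ and $N$. Hence $\|1\wedge\epsilon(1+|Y^i_s|)\|_{L^n}\le C\epsilon^{2/n}$ for all $\epsilon>0$. By Lemma \ref{lem:reg}, the integrand in $\xi_t$ is at most $C(1\wedge\epsilon(1+|Y_s^i|))$ with $\epsilon=e^{-\lambda(t-s)}$. Its increment between $t$ and $t'\in[t,t+1]$ obeys the same bound with $\epsilon=(t'-t)e^{-\lambda(t-s)}$. The term $\mu_0(u_t)$ is an average of bounded centered i.i.d.\ variables that are Lipschitz in $t$. The Burkholder--Davis--Gundy and Minkowski inequalities therefore give
\[
\|\xi_t\|_{L^n}\le C_nN^{-1/2},\qquad\EE[|\xi_{t'}-\xi_t|^n]\le C_nN^{-n/2}(t'-t)^2 .
\]
Kolmogorov's criterion yields the bound on $\xi$ in \eqref{noise}.

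The particles have few moments, so we compare them through the concave function $\Psi(x):=(1+x)^{1/n}-1$. It satisfies $\Psi'\le1$, $x\Psi'(x)\ge\Psi(x)/n$ and $\Psi(x)\ge c_n(1\wedge x)$. By \eqref{couple},
\begin{gather*}
c_nW(\mu_t,\bar\mu_t)^2\le\frac1N\sum_i\Psi(|\Delta^i_t|^2)\le C_n\sup_{s\le t}|h_s|^2+Q_t,\\
Q_t:=\frac1N\sum_i\int_0^te^{-b(t-s)/n}\,\Psi'(|\Delta_s^i|^2)\,\rd M^i_s .
\end{gather*}
The $M^i$ are orthogonal. The diffusion coefficient of $\Psi'(|\Delta^i|^2)\rd M^i$ is at most $C(1+|\Delta^i|^2)^{1/n}$, which is bounded in $L^n$. Hence $\|\sup_{[t,t+1]}|Q|\|_{L^n}\le C_nN^{-1/2}$. Inequality \eqref{Wbound} holds with $Z_t:=C_n|Q_t|^{1/2}+W(\bar\mu_t,\nu)$.

By stationarity, it remains to bound $\sup_{t\le1}W(\bar\mu_t,\nu)$. Since $\nu$ has a moment of order greater than $2$, some H\"older seminorm of $\overline Y^i$ on $[0,1]$ has finite mean. Applying \cite{FG} on a time grid of mesh $N^{-a'/2}$, we see that the supremum has mean at most $CN^{-a}$, for some $a\in(0,1/4]$ independent of $n$. Changing one of the $N$ independent paths changes it by at most $1/N$. By McDiarmid's inequality, it is within $C_nN^{-1/2}$ of its mean in $L^n$.
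\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Uniqueness is Lemma \ref{lem:inv}. Throughout, $N$ may be assumed large.

\textit{Proof of (1a).} By Theorem \ref{thm:spec} and \eqref{PW}, $e^{\vartheta t}\mc R\in L^1$ for some $\vartheta\in(0,b/2)$. In this step let $\mu_t:=\operatorname{Law}(\OX_t-c_*)$, $h_t:=\mathsf h(\mu_t)$ and $d_0:=W_2(\rho_0,\rho_*)$. Taking expectations in the It\^o formula above gives \eqref{volt} for all $t$, with $|\xi_t|=|\mu_0(u_t)|\le Cd_0e^{-\lambda t}$. By \eqref{couple},
\begin{equation}\label{W2}
W_2(\mu_t,\nu)^2\le e^{-bt}d_0^2+C\int_0^te^{-b(t-s)}|h_s|^2\,\rd s .
\end{equation}
Hence $h^*_t:=\sup_{s\le t}e^{\vartheta s}|h_s|$ satisfies $h_t^*\le Cd_0+Ch_t^*(d_0+h_t^*)^{1/2}$ as long as $h_t^*\le1$. For small $d_0$, \eqref{ratio} gives $h_0^*\le Cd_0$, and continuity then gives $h_t^*\le C'd_0$ for all $t$. We conclude by \eqref{W2}.

\smallskip
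\textit{Proof of (1b).} We return to the notation of Lemma \ref{lem:volt}, and choose $n$ with $an/2\ge q+1$. By \eqref{noise}, the event
\[
\Omega_N:=\{|\xi_t|+Z_t\le N^{-a/2}\text{ for all }t\le N^q\}
\]
has probability at least $1-C/N$. On $\Omega_N$, \eqref{ratio} gives $\tau>0$ and $|h_0|\le2N^{-a/2}$. Since $\mc R\in L^1$, the quantity $h^*_t:=\sup_{s\le t}|h_s|$ satisfies there
\[
h_t^*\le CN^{-a/2}+Ch_t^*\big(h_t^*+N^{-a/2}\big)^{1/2}\qquad(t<\tau,\ t\le N^q).
\]
By continuity $h^*_t\le C'N^{-a/2}$, and so $\tau>N^q$ on $\Omega_N$. In particular $\varrho_t\le CN^{-a/4}|h_t|$ on $\Omega_N$. Using \eqref{volt} again, now with Minkowski's inequality, we find
\[
\sup_{t\le N^q}\|h_t\mathbf 1_{\Omega_N}\|_{L^2}\le CN^{-1/2}+CN^{-a/4}\sup_{t\le N^q}\|h_t\mathbf 1_{\Omega_N}\|_{L^2}.
\]
As $|h|\le1$, it follows that $\EE[|h_t|^2]\le C/N$ for $t\le N^q$. Then \eqref{couple} gives $\EE[|\Delta^1_t|^2]\le C/N$. This proves the claim, because $X^1_t-\OX^1_t=\Delta_t^1$ on $\Omega_N$.

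\smallskip
\textit{Proof of (2a).} Let $\Lambda>0$ be the largest real part of a zero of $\det(I-\hK)$. Let $m+1$ be the largest order of a pole of $(I-\hK)^{-1}$ on the line $\re s=\Lambda$. Apply \eqref{PW} with $\theta>0$ slightly below $\Lambda$. Since $K$ is bounded and $\mc R=K+K*\mc R$, we obtain
\[
\|\mc R(t)\|\le C(1+t)^me^{\Lambda t},\qquad\int_0^t\mc R(s)\,\rd s=(1+t)^me^{\Lambda t}\big(\Pi(t)+o(1)\big),
\]
where $\Pi$ is a nonzero matrix-valued trigonometric polynomial. Being almost periodic, $\Pi$ has norm at least some $c>0$ at some point of every interval of a fixed length. Call such times \textit{good}, and put $g_t:=N^{-1/2}(1+t)^me^{\Lambda t}$.

We first show that the sampling noise excites the unstable modes. Let
\[
\hl:=\xi+\mc R*\xi,\qquad\Xi:=\sup_{t\ge0}\frac{N^{1/2}|\xi_t|+N^aZ_t}{1+t}.
\]
Taking $n=4$ in \eqref{noise}, we get $\|\Xi\|_{L^4}\le C$ and $|\hl_t|\le C\,\Xi\,g_t$. By \eqref{noise} and \eqref{KG},
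\[
N\,\EE[\hl_t\otimes\mu_0(\mathbf S)]=(G+\mc R*G)(t)=G(0)-\Big(\int_0^t\mc R(s)\,\rd s\Big)\big(I-G(0)\big).
\]
The matrix $I-G(0)$ is invertible, and $\|\mu_0(\mathbf S)\|_{L^2}\le CN^{-1/2}$. By Cauchy--Schwarz, $\|\hl_t\|_{L^2}\ge cg_t$ at all large good times. The Paley--Zygmund and Markov inequalities now give constants $c_0,\Xi_0>0$ such that, at these times,
\begin{equation}\label{PZ}
\PP\big(|\hl_t|\ge c_0g_t,\ \Xi\le\Xi_0\big)\ge c_0 .
\end{equation}

Given $\epsilon\in(0,1)$, choose a good time $t_N$ with $c\epsilon\le g_{t_N}\le\epsilon$. Then $t_N\to\infty$ and $t_N\le C\log N$. The constants below do not depend on $\epsilon$. On $\{\Xi\le\Xi_0\}$ we have $|\hl_t|\le C_1g_t$ for all $t$, and \eqref{ratio} gives $\tau>0$ and $|h_0|<2C_1g_0$. Suppose that $|h_s|\le2C_1g_s$ on $[0,t]$, where $t<\tau$ and $t\le t_N$. Then \eqref{Wbound} gives $\varrho_s\le Cg_s^{3/2}+CN^{-a/3}g_s$. Using $g_s\le e^{-\Lambda(t-s)}g_t$, we deduce
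\[
|h_t-\hl_t|=|(R+\mc R*R)_t|\le C\big(\epsilon^{1/2}+N^{-a/3}(\log N)^{m+1}\big)g_t .
\]
Fix $\epsilon<1/(2C_1)$ so small that, for large $N$, the right side is at most $\frac12\min(c_0,C_1)\,g_t$. By continuity, the assumed bound then persists up to $t_N$, and $\tau>t_N$.

By \eqref{PZ}, $|h_{t_N}|\ge c\epsilon$ with probability at least $c_0$. Also $|h_t|\le CW(\mu_t,\nu)$ for $t<\tau$, by \eqref{ratio}. Thus $\EE[W(\rho^N_{t_N},\rho_*)]\ge c\epsilon$. By exchangeability,
\[
\EE\big[1\wedge|X^1_{t_N}-\OX^1_{t_N}|\big]\ge\EE[W(\rho^N_{t_N},\rho_*)]-\EE[W(\bar\mu_{t_N},\nu)]\ge c\epsilon-o(1),
\]
and Jensen's inequality gives the claim.

\smallskip
\textit{Proof of (2b).} Suppose that \eqref{UiT} holds along a sequence $N\to\infty$. For each such $N$, system \eqref{particle} is a non-explosive elliptic diffusion with locally Lipschitz coefficients and bounded second moments. It is therefore positive recurrent, and its law converges as $t\to\infty$ \cite[Ch.~4]{Kh}. Hence
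\[
\limsup_{s,t\to\infty}W(\rho_s,\rho_t)\le2(C/N)^{1/2}
\]
for all these $N$, and so $\rho_t$ converges weakly. Then $\kappa\,\mm(\rho_t)$ has a limit $c$, and \eqref{couple} shows that $\rho_t\to\nu(\cdot-c)$. Thus $T(c)=c$, and the limit is $\rho_*$.

Choose $t_0=t_0(N)$ such that $W(\rho_t,\rho_*)\le1/N$ for $t\ge t_0$. In this step, $\mu_t$ is the empirical measure of the $X_t^i-c_*$, and $h_t:=\mathsf h(\mu_t)$ is not stopped. All estimates are uniform in $t\ge t_0$. By \eqref{UiT} and the moment bound, $\EE[W(\mu_t,\nu)]\to0$, and
\[
\|\rho^N_t(g)-\rho_t(g)\|_{L^2}\le C_gN^{-1/2}\qquad\text{for every Lipschitz }g.
\]
On $\{\mu_t(\phi)\ge1/2\}$ we have $|h_t|\le2|\mu_t(\psi)|$. The complement has probability at most $C/N$, and on it \eqref{growth} gives $|h_t|\le C+C|\rho_t^N(|\cdot|)-\rho_t(|\cdot|)|$. Therefore
\begin{equation}\label{small}
\EE[|h_t|^2]\le C/N,\qquad\EE[\varrho_t]=o(N^{-1/2}).
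\end{equation}

By Theorem \ref{thm:spec}, there are $s_0$ with $\re s_0>0$ and $v\in\mathbb C^d\setminus\{0\}$ with $v^\top\hK(s_0)=v^\top$. The function $\chi:=\int_0^\infty e^{-s_0t}\,v^\top u_t\,\rd t$ is bounded and satisfies
\[
[\chi]<\infty,\qquad L\chi=s_0\chi-v^\top\psi,\qquad\nu(\dot L_k\chi)=v_k .
\]
In particular it is not constant. By Lemma \ref{lem:lin} and \eqref{ratio}, the terms linear in $h_t$ cancel in It\^o's formula, which leaves
\[
\rd\mu_t(\chi)=\big(s_0\,\mu_t(\chi)+O(\varrho_t)\big)\rd t+\rd M^\chi_t
\]
for a martingale $M^\chi$. The martingale $J_t:=\int_{t_0}^te^{-s_0(s-t_0)}\rd M_s^\chi$ is bounded in $L^2$. Since $\mu_t(\chi)$ is bounded, integrating up to infinity and using \eqref{small} gives
\[
\EE\big[|\mu_{t_0}(\chi)+J_\infty|\big]=o(N^{-1/2}).
\]
Conditioning on the past at time $t_0$ gives the same bound for $\EE[|\mu_{t_0}(\chi)|]$, and hence for $\EE[|J_\infty|]$. By Doob's inequality, $\sqrt N\sup_t|J_t|\to0$ in probability. The total quadratic variation of the continuous martingale $\sqrt NJ$ must then tend to $0$ in probability. But since $\delta>0$, it is at least
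\[
c\int_{t_0}^{t_0+1}\mu_t(|\nabla\chi|^2)\,\rd t,
\]
which converges in probability to $c\,\nu(|\nabla\chi|^2)>0$. This is a contradiction.
\end{proof}

Our last result shows that the loss of stability comes with oscillations of the mean-field law itself.

\begin{theorem}\label{thm:per}
Let $d=1$, let $f$ satisfy Assumption \ref{ass}, let $2\lambda>\sigma^2$, and let $\kappa_0\in(0,\bar\kappa)$. Let $\delta_\alpha\to0$ be such that $\Gamma=1$ at $(\alpha,\delta_\alpha,\kappa_0)$. There are $\kappa_\alpha\to\kappa_0$ such that, for all large $\alpha$, equation \eqref{MF} with parameters $(\alpha,\delta_\alpha,\kappa_\alpha)$ has a non-constant periodic solution $(\rho_t)$. Its minimal period is
\[
\big(1+o(1)\big)\,\frac{4\pi}{\sigma^2\beta^{3/2}}\sqrt{\log\alpha}\,.
\]
\end{theorem}

\begin{proof}
Fix a small $r_1>0$, and let $\gamma_0$ be as in the proof of Theorem \ref{thm:spec}. For complex $\zeta$ with $|\zeta|\le r_1$, define $\kappa$ and $\omega>0$ by
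\[
\Gamma=e^{-\re\zeta},\qquad\im\gamma(i\omega)=\gamma_0+\im\zeta/\ell .
\]
By \eqref{axis}, $\omega\sim\beta^{3/2}\ell^{-1/2}$, $z(\omega)\to1$ and $z(2\omega)\to4$. Moreover $z$ is even, vanishes at $0$ and increases on $\RR_+$. Now \eqref{Kasym} gives $\hK(i\omega)\to e^{-\zeta}$. Together with \eqref{gain}, this shows that for large $\alpha$, uniformly in $\zeta$,
\begin{equation}\label{nonres}
|\zeta+\log\hK(i\omega)|\le r_1/2,\qquad|\hK(in\omega)|\le1/2\quad(n\in\mathbb Z\setminus\{\pm1\}).
\end{equation}
Fix such an $\alpha$.

Let $\mc C$ be the space of real continuous $2\pi$-periodic functions. For $\varphi\in\mc C$, \eqref{couple} shows that \eqref{input} with input $h_t=\varphi(\omega t)$ has a unique $2\pi/\omega$-periodic law $\mu_t\in\mathscr P_2(\RR)$, and that $W(\mu_t,\nu)\le C\|\varphi\|_\infty$. Define $\mc T_\zeta\varphi\in\mc C$ by $(\mc T_\zeta\varphi)(\omega t):=\mathsf h(\mu_t)$. Each fixed point of $\mc T_\zeta$ gives a periodic solution of \eqref{MF}.

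On a small ball of $\mc C$, the map $(\varphi,\zeta)\mapsto\mc T_\zeta\varphi$ is continuous by \eqref{couple}. It is compact, because $\mu_t(\psi)$ and $\mu_t(\phi)$ are uniformly Lipschitz in $t$ and $\mu_t(\phi)\ge1/2$. Repeating the derivation of \eqref{volt} for $\mu_t$, with the initial time sent to $-\infty$, we get
\[
\mc T_\zeta\varphi=\mc K_\zeta\varphi+O(\|\varphi\|_\infty^{3/2}),\qquad(\mc K_\zeta\varphi)(\theta):=\int_0^\infty K(t)\,\varphi(\theta-\omega t)\,\rd t .
\]
The operator $\mc K_\zeta$ is compact, with Fourier multipliers $\hK(in\omega)$. It is norm-continuous in $\zeta$ by Lemma \ref{lem:reg}, since $c_*$ and hence $\psi$ depend continuously on $\kappa$. Let $\mc C_0\subset\mc C$ consist of the functions whose Fourier modes $\pm1$ vanish. By \eqref{nonres} and the Fredholm alternative, $I-\mc K_\zeta$ is invertible on $\mc C_0$, and its inverse is continuous in $\zeta$.

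For $\varphi$ in the unit ball of $\mc C_0$ and small $\epsilon>0$, decompose
\[
\epsilon^{-1}\mc T_\zeta\big(\epsilon(\cos+\varphi)\big)-\mc K_\zeta(\cos+\varphi)=\re(\mc N_1e^{i\theta})+\mc N_0,
\]
with $\mc N_1\in\mathbb C$ and $\mc N_0\in\mc C_0$. Both are $O(\epsilon^{1/2})$. By \eqref{nonres}, for small $\epsilon$ the continuous compact map
\[
(\varphi,\zeta)\mapsto\Big((I-\mc K_\zeta)^{-1}\mc N_0,\ \zeta+\log\big(\hK(i\omega)+\mc N_1\big)\Big)
\]
sends $\{\varphi\in\mc C_0:\|\varphi\|_\infty\le1\}\times\{|\zeta|\le r_1\}$ into itself. By Schauder's theorem it has a fixed point. There $\hK(i\omega)+\mc N_1=1$ and $\varphi=\mc K_\zeta\varphi+\mc N_0$, so $\epsilon(\cos+\varphi)$ is a fixed point of $\mc T_\zeta$. Its first Fourier mode is nonzero, so the solution has minimal period $2\pi/\omega$.

Finally, we let $r_1\to0$ slowly as $\alpha\to\infty$, note that $\ell\sim\log\alpha$, and return to the original unit of time.
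\end{proof}

We close with two consequences for the choice of parameters. First, fix $\kappa$. The value $\delta=1/\alpha$ used in \cite{HK2} gives $\Gamma\asymp1/\log\alpha$, so it is stable for large $\alpha$, though only by a logarithmic margin. Any value $\delta=\alpha^{-1-\epsilon}$ with $\epsilon>0$ is unstable for large $\alpha$, and a stronger drift $\lambda$ raises the critical $\delta$. Second, take $\delta=e^{-\varepsilon_0\alpha}$ in Theorem \ref{thm:main}(2a). It shows that a smallness condition on $\kappa$ which guarantees \eqref{UiT} at equilibrium for all $\delta\in(0,1/2]$ must be exponentially restrictive in $\alpha$.

\end{document}
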